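# Optimal Regret for Private Online Learning on Every Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta (2013) showed that Lipschitz, strongly convex costs on a convex set $\mathcal C\subseteq\mathbb R^p$ can be learned with $\epsilon$-differential privacy and regret $O(p\log^{2.5}T/\epsilon)$ against adaptive adversaries. We determine the optimal regret in their model for every $\mathcal C$. It is a sum of offset Gaussian widths of $\mathcal C$, one for each round. For $\epsilon\le1$, the characterization is tight up to universal constants when $T\ge p/\epsilon$. A variant is tight up to one logarithm for all $T\geq 1/\epsilon$, in any dimension.

The regret is always $O(\frac p\epsilon\log(2+\frac{\epsilon T}p))$, and it can be polynomially smaller. On an ellipsoid with semi-axes proportional to $i^{-s}$, for $s>1/2$, it is $O((\epsilon T)^{1/(2s+1)}/\epsilon)$ regardless of $p$. Without strong convexity, it is $\sqrt{T/\epsilon}$ times the Gaussian width of $\mathcal C$. The algorithm releases one private bit every $\lceil 2/\epsilon\rceil$ rounds and runs in polynomial time given a projection oracle.

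## 1 Introduction

This paper asks how the shape of the parameter set determines the price of privacy in online learning.

The main theorem of Smith and Thakurta [ST13, Theorem 4] depends on the parameter set only through its diameter and ambient dimension $p$. It gives no guarantee when $p\ge\epsilon T$. Yet many parameter sets, such as $\ell_1$ balls and the ellipsoids of kernel methods, are far smaller than a Euclidean ball of the same diameter. We identify the quantity that should replace $p$, give an algorithm that attains it, and prove a matching lower bound on each set.

**Online (Convex) Learning:** Let $\mathcal C\subseteq\mathbb R^p$ be compact and convex, with diameter $D>0$. All norms are Euclidean. In round $t$ the learner outputs $w_t\in\mathcal C$ and then receives a cost function $f_t$. Its regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^Tf_t(w_t)-\min_{u\in\mathcal C}\sum_{t=1}^Tf_t(u).$$

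As in [ST13], the adversary is *(strongly) adaptive*. It chooses $f_t$ knowing $w_1,\dots,w_t$, but it does not see the learner's coins.

The costs are $L$-Lipschitz and $H$-strongly convex, where $H=0$ is allowed. Thus at every $x\in\mathcal C$ there is a subgradient $g$ with

$$\|g\|\le L,\qquad f_t(u)\ge f_t(x)+\langle g,u-x\rangle+\tfrac H2\|u-x\|^2\quad\text{for all }u\in\mathcal C.\tag{1}$$

Applying (1) at both ends of a diameter shows that $HD\le2L$. Our upper bounds cover this whole range. Our lower bounds assume $HD\le L/2$, which leaves the adversary room to vary the costs.

**Differential Privacy, and the Difficulty of Adaptive Costs:** Two cost sequences are *neighbors* if they agree in all rounds but one.

**Definition 1** (Differential privacy [DMNS06, DNPR10]). *An online algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(F)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(F')\in\mathcal O]$ for all neighbors $F,F'$ and all events $\mathcal O\subseteq\mathcal C^T$.*

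We assume $0<\epsilon\le1$ throughout. We write $R^*$ for the minimax expected regret of $\epsilon$-differentially private algorithms against adaptive adversaries. Asymptotic notation hides only universal constants unless stated otherwise.

The standard way to release a sum of gradients under pure privacy adds noise of size $\sqrt p/\epsilon$ in every direction. The dimension then enters the regret even if $\mathcal C$ is thin. In addition, an adaptive adversary observes the effect of past noise, and it can steer the best fixed point in the direction where that noise does the most harm.

**Previous Approaches:** Private online learning began with [DNPR10] and [JKT12]. Smith and Thakurta combined tree-based aggregation with *follow the approximate leader* [HAK07] to obtain

$$\mathbb E[\mathrm{Regret}(T)]=O\!\left(\frac{p\,(L+HD)^2\log^{2.5}T}{\epsilon H}\right).\tag{2}$$

To our knowledge, (2) is still the best published bound for strongly convex costs under pure privacy against adaptive adversaries.

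Most later progress relaxes one of these conditions. With approximate privacy, DP-FTRL has regret $\tilde O(p^{1/4}\sqrt{T/\epsilon})$ for convex costs [KMS+21]. Against oblivious adversaries, the cost of privacy can be made additive, both for linear costs [AS17] and, through lazy algorithms, for convex costs [AKST23, AKLT24]. Recently Asi et al. [AFK+26] obtained regret $\tilde O(p^2\sqrt T+p^5/\epsilon)$ under pure privacy against oblivious adversaries. For prediction from experts, adaptive adversaries are known to be harder [AFKT23].

Gaussian width replaces dimension in upper bounds for private batch learning [TTZ14] and private incremental regression [KNJ17]. Those results concern empirical risk under approximate privacy.

**Our Results:** Throughout, $G$ denotes a standard Gaussian vector in $\mathbb R^p$, and $\mathrm{gw}(\mathcal K)=\mathbb E\max_{u\in\mathcal K}\langle G,u\rangle$ is the Gaussian width of $\mathcal K$.

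**Definition 2** (Offset width). *For a compact convex set $\mathcal K$ and $\sigma>0$, let*

$$\omega_{\mathcal K}(\sigma)=\max_{x\in\mathcal K}\ \mathbb E\max_{u\in\mathcal K}\Big\{\sigma\langle G,u-x\rangle-\frac H2\|u-x\|^2\Big\},\qquad\Gamma(\mathcal K)=\sum_{t=1}^T\omega_{\mathcal K}\!\left(\frac L{\sqrt{\epsilon t}}\right).$$

Quantities like $\omega$ are familiar from the analysis of least squares [Cha14, LRS15]. Our main result, given by Theorems 4 and 6, is that

$$R^*=\Theta\big(\Gamma(\mathcal C)\big)\qquad\text{for every }\mathcal C\text{ with }HD\le L/2\text{ and every }T\ge p/\epsilon.$$

This range of $T$ includes every horizon at which (2) is nontrivial. The upper bound holds for all $T$. Theorem 7 characterizes $R^*$ within a factor $O(\log(2+\epsilon T))$ for all $T\ge1/\epsilon$, with no condition on $p$. Table 1 lists some consequences.

| Costs and set | [ST13] | This paper | Tight when |
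|---|---|---|---|
| Strongly convex, any $\mathcal C$ | $p\log^{2.5}T/\epsilon$ | $\Gamma(\mathcal C)$ | $\epsilon T\ge p$ |
| Strongly convex, ball | $p\log^{2.5}T/\epsilon$ | $\frac p\epsilon\log(2+\frac{\epsilon T}p)$ | $\epsilon T\ge p$ |
| Strongly convex, semi-axes $\propto i^{-s}$ | $p\log^{2.5}T/\epsilon$ | $(\epsilon T)^{1/(2s+1)}/\epsilon$ | $1\le\epsilon T\le p^{2s+1}$ |
| Convex, any $\mathcal C$ | $\sqrt{pT\log^{2.5}T/\epsilon}$ | $\mathrm{gw}(\mathcal C)\sqrt{T/\epsilon}$ | $\epsilon T\ge p$ |

Table 1: Order of the expected regret against adaptive adversaries. Dependence on $L$, $H$, $D$ and $s>1/2$ is suppressed.

Sections 2 and 3 state the results and explain the ideas. The appendices contain the full proofs.

## 2 Private Online Learning: Upper Bounds

### 2.1 One-Bit Follow the Smoothed Leader

Translate $\mathcal C$ so that $0\in\mathcal C$, and define the leader map

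$$\Lambda(z)=\arg\max_{u\in\mathcal C}\Big\{\langle z,u\rangle-\frac H2\|u\|^2\Big\}.$$

For $H>0$, this is the projection of $z/H$ onto $\mathcal C$. For $H=0$, the maximizer is unique for almost every $z$, and we break ties by a fixed rule.

---

**Algorithm 1** One-Bit Follow the Smoothed Leader

**Input:** Costs $f_1,\dots,f_T$ (online), set $\mathcal C$, parameters $L,H,\epsilon$.

Set $B=\lceil2/\epsilon\rceil$, $\kappa=12L$ and $S_0=0$. For each batch $j=1,2,\dots$ of $B$ consecutive rounds:

1. Let $x_j=\mathbb E_G\,\Lambda\big(\tfrac2j(S_{j-1}+\kappa\sqrt j\,G)\big)$. Draw a fresh standard Gaussian vector $G_j$.
2. In each round $t$ of the batch, **output** $w_t=x_j$, and take a subgradient $g_t$ of $f_t$ at $x_j$ satisfying (1).
3. Let $q_j=\frac1{BL}\sum_{t\in\text{batch }j}\|g_t\|\,\mathrm{sign}\langle G_j,g_t\rangle$. Draw $b_j\in\{-1,1\}$ with mean $q_j/2$.
4. Let $\hat g_j=\sqrt{2\pi}\,L\,b_jG_j$ and $S_j=S_{j-1}+\frac H2x_j-\hat g_j$.

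---

**One-bit Gradient Estimates:** The vector $\hat g_j$ is an unbiased estimate of the average gradient in batch $j$. Although its norm is about $L\sqrt p$, it equals a Gaussian vector up to sign. Its effect on any convex potential is therefore bounded by that of Gaussian noise of size $O(L)$ in each direction.

The estimator is a Gaussian form of the hemisphere mechanism of [DJW13], and it is related to one-bit compressed sensing [PV13]. Batches of length $1/\epsilon$ were used for private bandits in [ART25].

**Smoothing and Spare Curvature:** Step 1 is follow the approximate leader with Gaussian smoothing, in the style of [ALST14]. The smoothed leader's sensitivity to noise is controlled by $\omega_{\mathcal C}$ wherever the adversary moves $S_j$.

The algorithm uses only half of the available strong convexity. The analysis spends the other half on the correlation between the accumulated noise and the best fixed point. This combines an idea from [KT08] with the use of regret bounds to prove martingale inequalities [RS17]. It is the reason no aggregation tree is needed.

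**Note on complexity:** The algorithm stores $O(1)$ vectors. The expectation in Step 1 may be replaced by an average of $T^2$ samples without changing the guarantees (Appendix B).

#### 2.1.1 Privacy and Utility Guarantees for Algorithm 1

**Theorem 3** (Privacy guarantee). *Algorithm 1 satisfies $\epsilon$-differential privacy.*

*Proof.* Fix all the vectors $G_j$. The outputs are then a function of the bits, and $x_j$ is determined by $b_1,\dots,b_{j-1}$. A given bit sequence has probability $\prod_j\frac12(1+b_jq_j/2)$, where each $q_j\in[-1,1]$ is computed along that sequence. Replacing one cost changes only one $q_j$, by at most $2/B$. Since $1+b_jq_j/2\ge1/2$, the probability changes by a factor of at most $1+2/B\le e^\epsilon$. $\square$

The same factorization applies when the other costs are chosen as functions of the outputs.

**Theorem 4** (Regret guarantee). *For every $\mathcal C$, every $H\ge0$, every $T$ and every adaptive adversary, Algorithm 1 satisfies*

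$$\mathbb E[\mathrm{Regret}(T)]=O\big(\Gamma(\mathcal C)\big).$$

The proof is in Appendix B. The following cases are evaluated in Appendix E.

**Corollary 5** (Explicit rates). *The expected regret of Algorithm 1 is:*

1. *$O\big(\frac{pL^2}{\epsilon H}\log(2+\frac{\epsilon T}p)\big)$ for every $\mathcal C$ and $H>0$;*
2. *$O\big(L\,\mathrm{gw}(\mathcal C)\sqrt{T/\epsilon}\big)$ for every $\mathcal C$ and $H\ge0$;*
3. *$O_s\big(\frac{L^2}{\epsilon H}(\epsilon T)^{1/(2s+1)}\big)$ if $\mathcal C$ is the ellipsoid with semi-axes $\frac L{4H}i^{-s}$ for $i=1,\dots,p$, where $s>1/2$.*

**Results for Lipschitz Convex Costs:** No separate reduction is needed, since one can run the algorithm with $H=0$. For example, on the unit $\ell_1$ ball, part 2 gives regret $O(L\sqrt{T\log(2p)/\epsilon})$, where $L$ is still the Euclidean Lipschitz constant.

## 3 Private Online Learning: Lower Bounds

### 3.1 A Matching Bound on Every Convex Set

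**From Regret to Tracking:** The adversary draws a comparator $\theta\in\mathcal C$ and gradually reveals it through a martingale $\mu_t=\mathbb E[\theta\mid\mathcal G_t]$. In round $t$ it points the gradient from $\mu_t$ toward $w_t$. The learner then pays for $\|w_t-\mu_t\|$, while strong convexity charges the comparator for $\|\theta-\mu_t\|^2$.

By group privacy, the first $t$ outputs carry at most $\epsilon t$ nats of information. So we need a martingale with small variance that is hard to track with little information.

**The Martingale:** We apply the leader map to the endpoint of a Brownian motion and take conditional expectations. The resulting martingale is correlated with the Brownian increments at a rate given by the offset width. An integration by parts turns this correlation into a lower bound on the tracking error. A convex combination of independent copies, one for each scale, recovers the whole sum $\Gamma$.

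**Theorem 6** (Regret lower bound). *Suppose $HD\le L/2$. Then $R^*=\Omega(\Gamma(\mathcal K))$ for every compact convex $\mathcal K\subseteq\mathcal C$ of affine dimension at most $\epsilon T$. In particular, $R^*=\Theta(\Gamma(\mathcal C))$ whenever $T\ge p/\epsilon$.*

The proof is in Appendix C.

### 3.2 Arbitrary Dimension

When $p>\epsilon T$, the learner may do better by playing in a simpler subset of $\mathcal C$. Define

$$\Gamma^\flat(\mathcal C)=\inf_{\mathcal K}\Big\{\Gamma(\mathcal K)+LT\max_{u\in\mathcal C}\mathrm{dist}(u,\mathcal K)\Big\},$$

where $\mathcal K$ ranges over the nonempty compact convex subsets of $\mathcal C$. Up to one logarithm, this is the only further saving available.

**Theorem 7** (Regret in any dimension). *Suppose $HD\le L/2$ and $T\ge1/\epsilon$. Then*

$$R^*=O\big(\Gamma^\flat(\mathcal C)\big)\qquad\text{and}\qquad R^*=\Omega\!\left(\frac{\Gamma^\flat(\mathcal C)}{\log(2+\epsilon T)}\right).$$

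The proof is in Appendix D. In the cases of Table 1, Theorem 6 already suffices and no logarithm is lost.

**Corollary 8** (Tightness of the explicit rates). *The bounds in Corollary 5 equal $R^*$ up to constants in the following cases:*

1. *part 1, for the ball of radius $L/(4H)$ when $T\ge p/\epsilon$;*
2. *part 2, for every $\mathcal C$ when $H=0$ and $T\ge p/\epsilon$;*
3. *part 3, with constants depending on $s$, when $1\le\epsilon T\le p^{2s+1}$.*

Smith and Thakurta asked whether convex costs admit regret $O(\sqrt T)+o(\sqrt T/\epsilon)$. Part 2 rules this out against adaptive adversaries, on every set with more than one point.

## 4 Open Questions

First, Theorem 7 leaves a logarithmic gap when $p>\epsilon T$. Is there a characterization up to constants in that range?

Second, our lower bounds use pure privacy through the information bound $\epsilon t$. Which geometric quantity governs the regret under approximate privacy?

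Finally, our adversary sees $w_t$ before choosing $f_t$. Oblivious adversaries can be much weaker [AFK+26], and it would be interesting to determine the optimal regret against them for each convex set.

## A Properties of the Offset Width

Fix a compact convex $\mathcal K\subseteq\mathcal C$. Write $\omega=\omega_{\mathcal K}$ and $\tau(\sigma)=\omega(\sigma)/\sigma$, and let $\Lambda$ be the leader map of $\mathcal K$. Define the *local width*

$$\mathrm{gw}(\mathcal K,\alpha)=\sup_{x\in\mathcal K}\ \mathbb E\max_{u\in\mathcal K,\ \|u-x\|\le\alpha}\langle G,u-x\rangle.$$

Note that $\mathrm{gw}(\mathcal K,D)=\mathrm{gw}(\mathcal K)$. For a random vector $U$, let $\mathrm{Var}\,U=\mathbb E\|U-\mathbb EU\|^2$.

**Lemma 9.**

(a) *$\tau(\sigma)$ is nondecreasing, and $\omega(c\sigma)\le c^2\omega(\sigma)$ for $c\ge1$.*

(b) *$\omega(\sigma)\le\min\{\sigma\,\mathrm{gw}(\mathcal K),\ \sigma^2p/(2H)\}$.*

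(c) *$\mathrm{gw}(\mathcal K,\alpha)\le\tau(\sigma)+H\alpha^2/(2\sigma)$ for all $\alpha,\sigma>0$.*

(d) *If $\mathcal K$ has diameter $D$, then $\omega(L)\ge LD/(4\pi)$.*

*Proof.* The objective defining $\tau(\sigma)$ is $\langle G,u-x\rangle-\frac H{2\sigma}\|u-x\|^2$, which is nondecreasing in $\sigma$. Restricting it to $\|u-x\|\le\alpha$ gives (c). For the rest of (a), the objective of $\omega(\sigma)$ at $x+(u-x)/c\in\mathcal K$ is $c^{-2}$ times the objective of $\omega(c\sigma)$ at $u$. For (b), drop either the quadratic term or the constraint on $u$.

For (d), let $x,x'\in\mathcal K$ be at distance $D$, and put $\beta=1/\sqrt{2\pi}$. Choose $u=x+\beta(x'-x)$ if $\langle G,x'-x\rangle>0$, and $u=x$ otherwise. Since $HD\le2L$, this gives $\omega(L)\ge\beta^2LD-\beta^2HD^2/4\ge\beta^2LD/2$. $\square$

**Lemma 10.** *For every $z$ and $\sigma>0$, the vector $U=\Lambda(z+\sigma G)$ satisfies*

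$$H\,\mathrm{Var}\,U\le\sigma\,\mathbb E\langle G,U\rangle\le2\omega(\sigma).$$

*For each $\sigma$ there is also a point $z=z_\sigma$ for which $\sigma\,\mathbb E\langle G,U\rangle\ge\omega(\sigma)$.*

*Proof.* Adding the optimality conditions at two points $y,y'$ gives

$$\langle y-y',\Lambda(y)-\Lambda(y')\rangle\ge H\|\Lambda(y)-\Lambda(y')\|^2.$$

Apply this to two independent copies of $z+\sigma G$ and take expectations. This proves the first inequality. Taking $x=\mathbb EU$ and $u=U$ in Definition 2 then gives

$$\omega(\sigma)\ge\sigma\,\mathbb E\langle G,U\rangle-\tfrac H2\mathrm{Var}\,U\ge\tfrac12\sigma\,\mathbb E\langle G,U\rangle.$$

Finally, let $x$ attain the outer maximum in Definition 2, and set $z_\sigma=Hx$. Then $U$ attains the inner maximum, so $\omega(\sigma)\le\sigma\,\mathbb E\langle G,U-x\rangle=\sigma\,\mathbb E\langle G,U\rangle$. $\square$

## B Regret Guarantee for Algorithm 1

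Here $\mathcal K=\mathcal C$. Lemma 11 compares the algorithm's updates with Gaussian vectors. Lemma 12 bounds the regret of the smoothed leader on any such updates. We then apply Lemma 12 twice.

Call a random vector $z$ *$c$-dominated* if $\mathbb EF(z)\le\mathbb EF(cG)$ for every convex $F:\mathbb R^p\to[0,\infty)$ with $F(0)=0$. Every such $F$ satisfies $F(ay)\ge aF(y)$ for $a\ge1$. In particular, domination is preserved when $c$ increases.

**Lemma 11.**

(a) *A random vector of norm at most $L$ is $3L$-dominated.*

(b) *For any random sign $b$, possibly depending on $G$, the vector $\sqrt{2\pi}LbG$ is $6L$-dominated.*

(c) *If $z$ is $c$-dominated and $z'$ is $c'$-dominated, then $z+z'$ is $(c+c')$-dominated, whatever their joint law.*

*Proof.* (a) Fix $v$ with $0<\|v\|\le L$, and let $e=v/\|v\|$. The event $\langle G,e\rangle>0$ has probability $1/2$, and the conditional mean of $G$ on it is $\sqrt{2/\pi}\,e$. By Jensen's inequality,

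$$\mathbb EF(3LG)\ge\tfrac12F\big(3L\sqrt{2/\pi}\,e\big)\ge\tfrac12F(2v)\ge F(v).$$

(b) Let $a=\sqrt{2\pi}L\le3L$. Then $\mathbb EF(abG)\le\mathbb E[F(aG)+F(-aG)]=2\,\mathbb EF(aG)\le\mathbb EF(2aG)$.

(c) Let $a=c+c'$. Convexity gives $F(z+z')\le\frac caF(\frac acz)+\frac{c'}aF(\frac a{c'}z')$. Apply domination to each term. $\square$

**Lemma 12.** *Let $z_1,\dots,z_N$ be adapted to a filtration $(\mathcal F_j)$, with $z_j$ being $\kappa$-dominated conditionally on $\mathcal F_{j-1}$. Put*

$$S_j=\sum_{i\le j}z_i,\qquad r_j(u)=\langle z_j,u\rangle-\tfrac H4\|u\|^2,\qquad y_j=\mathbb E_G\,\Lambda\big(\tfrac2j(S_{j-1}+\kappa\sqrt j\,G)\big).$$

*Then*

$$\mathbb E\max_{u\in\mathcal C}\sum_{j=1}^N\big(r_j(u)-r_j(y_j)\big)\le\sum_{j=1}^N\omega(3\kappa/\sqrt j).$$

*Proof.* Define

$$\varphi_j(S)=\max_{u\in\mathcal C}\Big\{\langle S,u\rangle-\frac{jH}4\|u\|^2\Big\},\qquad\Phi_j(S)=\mathbb E\,\varphi_j(S+\kappa\sqrt j\,G).$$

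For $j\ge1$, the maximizer in $\varphi_j(S)$ is $\Lambda(2S/j)$. The function $\Phi_j$ is convex and differentiable, and $y_j=\nabla\Phi_j(S_{j-1})$.

Condition on $\mathcal F_{j-1}$ and write $S=S_{j-1}$. Let $U$ and $U^+$ be the maximizers in $\varphi_j(S+\kappa\sqrt jG)$ and $\varphi_j(S+\kappa\sqrt{j+1}\,G)$, respectively. Each has the form $\Lambda(z+\sigma G)$ with $\sigma\le3\kappa/\sqrt j$. By Lemmas 10 and 9(a), both $\mathbb E\langle G,U\rangle$ and $\mathbb E\langle G,U^+\rangle$ are at most $2\tau(3\kappa/\sqrt j)$.

The function $F(z)=\Phi_j(S+z)-\Phi_j(S)-\langle y_j,z\rangle$ is convex and nonnegative, and it vanishes at $0$. Domination gives

$$\begin{aligned}\mathbb EF(z_j)&\le\mathbb E\,\varphi_j(S+\kappa\sqrt{j+1}\,G)-\mathbb E\,\varphi_j(S+\kappa\sqrt j\,G)\\&\le\kappa(\sqrt{j+1}-\sqrt j)\,\mathbb E\langle G,U^+\rangle.\end{aligned}\tag{3}$$

The last step uses $U^+$ as a candidate in the second maximum. Similarly, using $U$ as a candidate in $\varphi_{j-1}$ and noting that $\mathbb E\|U\|^2\ge\|y_j\|^2$, we get

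$$\Phi_j(S)-\Phi_{j-1}(S)\le\kappa(\sqrt j-\sqrt{j-1})\,\mathbb E\langle G,U\rangle-\tfrac H4\|y_j\|^2.\tag{4}$$

Add (3) and (4), and use $\sqrt{j+1}-\sqrt{j-1}\le\sqrt{2/j}$:

$$\mathbb E\big[\Phi_j(S_j)-\Phi_{j-1}(S_{j-1})-r_j(y_j)\big]\le\frac{2\sqrt2\,\kappa}{\sqrt j}\,\tau(3\kappa/\sqrt j)\le\omega(3\kappa/\sqrt j).$$

Now sum over $j$. We have $\Phi_0(0)=0$, and Jensen's inequality gives $\max_u\sum_jr_j(u)=\varphi_N(S_N)\le\Phi_N(S_N)$. $\square$

*Proof of Theorem 4.* Let $N=\lfloor T/B\rfloor$, let $\bar g_j$ be the average subgradient in batch $j$, and let $\mathcal F_j$ be the history through the end of that batch.

The outputs in batch $j$ do not depend on $G_j$. Hence $G_j$ is independent of $\mathcal F_{j-1}$ and the costs in batch $j$ taken together. For fixed $g$, we have $\mathbb E[\|g\|\,\mathrm{sign}\langle G,g\rangle\,G]=\sqrt{2/\pi}\,g$. Therefore $\xi_j=\hat g_j-\bar g_j$ satisfies $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0$.

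Define

$$z_j=\tfrac H2x_j-\hat g_j,\qquad z_j'=\tfrac H2x_j+\xi_j.$$

Since $\|\frac H2x_j\|\le HD/2\le L$, Lemma 11 shows that both vectors are conditionally $12L$-dominated. Let $(r_j,y_j)$ and $(r'_j,y'_j)$ be the objects that Lemma 12 associates with the two sequences. By construction, $y_j=x_j$. Expanding the squares gives

$$\begin{aligned}r_j(u)-r_j(x_j)&=\langle\hat g_j,x_j-u\rangle-\tfrac H4\|u-x_j\|^2,\\r'_j(u)-r'_j(x_j)&=\langle\xi_j,u-x_j\rangle-\tfrac H4\|u-x_j\|^2.\end{aligned}\tag{5}$$

The two right-hand sides sum to $\langle\bar g_j,x_j-u\rangle-\frac H2\|u-x_j\|^2$. By (1), $B$ times this quantity bounds the regret against $u$ in batch $j$.

Both $x_j$ and $y'_j$ are $\mathcal F_{j-1}$-measurable, so the second line of (5) gives $\mathbb E[r'_j(y'_j)-r'_j(x_j)]\le0$. Apply Lemma 12 to both sequences, and charge $LD$ to each round of the final incomplete batch:

$$\mathbb E[\mathrm{Regret}(T)]\le2B\sum_{j=1}^N\omega(36L/\sqrt j)+\min\{T,B\}\,LD.$$

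Write $\sigma_t=L/\sqrt{\epsilon t}$. Since $B\le3/\epsilon$, every round $t$ in batch $j$ satisfies $36L/\sqrt j\le63\sigma_t$. By Lemma 9(a), the first term is at most $2\cdot63^2\,\Gamma(\mathcal C)$. For $t\le B$, parts (a) and (d) of that lemma give $LD\le4\pi\,\omega(L)\le12\pi\,\omega(\sigma_t)$. So the second term is at most $12\pi\,\Gamma(\mathcal C)$. $\square$

**Sampling in Step 1:** Suppose $x_j$ is an average of $M$ fresh samples, and include these samples in $\mathcal F_{j-1}$. Privacy is unaffected, since their coins can be fixed along with the $G_j$. In the regret proof, the identity $y_j=x_j$ becomes $\mathbb E\|x_j-y_j\|\le D/\sqrt M$. By (5),

$$\mathbb E[r_j(y_j)-r_j(x_j)]\le\mathbb E\langle\bar g_j,x_j-y_j\rangle\le LD/\sqrt M.$$

The regret bound grows by at most $TLD/\sqrt M$. For $M=T^2$, this is $LD=O(\Gamma(\mathcal C))$.

## C Proof of the Lower Bound

Throughout this appendix, $HD\le L/2$ and the learner is an arbitrary $\epsilon$-differentially private algorithm. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

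### C.1 Reduction to Tracking

**Lemma 13** (Adaptive group privacy). *Suppose the adversary draws its costs from a finite family. For each $t$ there is a probability measure $Q_t$ such that, for every value of the adversary's coins, the law of $(w_1,\dots,w_t)$ is at most $e^{\epsilon t}Q_t$.*

*Proof.* Let $Q_t$ be the law of the first $t$ outputs on some fixed cost sequence. Fix the adversary's coins. Partition $\mathcal C^t$ into finitely many sets $E_F$, according to the sequence $F$ of $t$ costs with which the adversary would respond.

For fixed coins of the learner, the interactive run lands in $E_F$ exactly when the run on the fixed input $F$ does, and in that case the two runs coincide. This follows by induction on the round. Group privacy for fixed inputs now gives, for every event $\mathcal O$,

$$\Pr[(w_1,\dots,w_t)\in\mathcal O]=\sum_F\Pr[\mathcal A(F)\in\mathcal O\cap E_F]\le e^{\epsilon t}\sum_FQ_t(\mathcal O\cap E_F)=e^{\epsilon t}Q_t(\mathcal O).\qquad\square$$

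**Lemma 14.** *Let $\theta\in\mathcal C$ be a random point and $(\mathcal G_t)$ a filtration, both generated by the adversary's coins. Put $\mu_t=\mathbb E[\theta\mid\mathcal G_t]$. For every $\eta>0$ there is an adversary that chooses $f_t$ from a finite family, as a function of $(w_t,\mu_t)$, and forces*

$$\mathbb E[\mathrm{Regret}(T)]\ge\frac L2\sum_t\mathbb E\|w_t-\mu_t\|-\frac H2\sum_t\mathbb E\|\theta-\mu_t\|^2-\eta.\tag{6}$$

*Proof.* Let $f^z(u)=\langle z,u\rangle+\frac H2\|u\|^2$, and consider the compact set

$$Z=\{\tfrac L2e-H\mu:\ \|e\|\le1,\ \mu\in\mathcal C\}.$$

For $z\in Z$, the gradient of $f^z$ on $\mathcal C$ has norm at most $L/2+HD\le L$. So $f^z$ is an allowed cost.

Let $e_t$ be the unit vector in the direction of $w_t-\mu_t$, or $0$ if $w_t=\mu_t$. For $z_t=\frac L2e_t-H\mu_t$,

$$f^{z_t}(w_t)-f^{z_t}(\theta)=\tfrac L2\langle e_t,w_t-\theta\rangle+\tfrac H2\|w_t-\mu_t\|^2-\tfrac H2\|\theta-\mu_t\|^2.$$

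The adversary rounds $z_t$ to a finite $\eta/(DT)$-net of $Z$, which changes the left side by at most $\eta/T$. The vectors $w_t$ and $e_t$ are determined by $\mathcal G_t$ and the learner's independent coins. Hence

$$\mathbb E\langle e_t,w_t-\theta\rangle=\mathbb E\langle e_t,w_t-\mu_t\rangle=\mathbb E\|w_t-\mu_t\|.$$

Summing over $t$ proves (6). $\square$

### C.2 One Scale

We use a standard bound on selection bias (see [RZ16]).

**Fact 15.** *Let $X$ be jointly distributed with $G$. Suppose that for every fixed $x$, the function $\phi(x,\cdot)$ is $\alpha$-Lipschitz and $\mathbb E\phi(x,G)\le c$. Then $\mathbb E\phi(X,G)\le c+\alpha\sqrt{2I(X;G)}$.*

*Proof.* Gaussian concentration gives $\mathbb Ee^{\gamma(\phi(x,G)-c)}\le e^{\gamma^2\alpha^2/2}$ for $\gamma>0$. The Donsker–Varadhan inequality, applied to the joint law and the product of its marginals, yields $\gamma(\mathbb E\phi(X,G)-c)\le I(X;G)+\gamma^2\alpha^2/2$. Optimize over $\gamma$. $\square$

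Fix $\mathcal K$ with more than one point, a scale $\lambda>0$ and an integer $m\ge1$. Write $\tau=\tau(\lambda)$, which is positive, and take $z_\lambda$ from Lemma 10. For a standard Brownian motion $W$ in $\mathbb R^p$, define

$$U=\Lambda(z_\lambda+\lambda W_1),\qquad s_\ell=\frac14+\frac\ell{2m},\qquad M_\ell=\mathbb E[U\mid W_{s_\ell}]\in\mathcal K.\tag{7}$$

**Lemma 16** (Tracking). *Let $Y$ satisfy $I(W;Y)\le n$. Let $V_1,\dots,V_m\in\mathcal K$ be functions of $Y$ such that $\Delta_\ell=W_{s_\ell}-W_{s_{\ell-1}}$ is independent of $(V_\ell,W_{s_{\ell-1}})$ for each $\ell$. If $\alpha>0$ satisfies $\alpha\sqrt n\le\tau/20$ and $\mathrm{gw}(\mathcal K,\alpha)\le\tau/8$, then*

$$\frac1m\sum_{\ell=1}^m\mathbb E\|M_\ell-V_\ell\|\ge\frac\alpha8.$$

*Proof.* Put $h=1/(2m)$. Clip the tracking error smoothly by setting

$$\chi(x)=\frac{x}{\sqrt{1+\|x\|^2/\alpha^2}},\qquad\chi_\ell=\chi(M_\ell-V_\ell).$$

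Then $\|\chi(x)\|\le\alpha$. The Jacobian $\nabla\chi(x)$ is symmetric, and its smallest eigenvalue is $(1+\|x\|^2/\alpha^2)^{-3/2}$. This is at least $1-\|x\|/\alpha$, because $r\mapsto(1+r^2)^{-3/2}$ is $1$-Lipschitz. We bound $\mathbb E\langle\chi_\ell,\Delta_\ell\rangle$ from both sides.

*Lower bound.* For $s\le3/4$, let

$$\Psi_s(y)=\mathbb E\,\Lambda(z_\lambda+\lambda y+\lambda\sqrt{1-s}\,G),$$

so that $M_\ell=\Psi_{s_\ell}(W_{s_\ell})$. This map is a Gaussian convolution of the bounded gradient of a convex function. It is therefore smooth, and its Jacobian is bounded, symmetric and positive semidefinite. Differentiating the Gaussian density, and then applying Lemmas 10 and 9(a), gives

$$\mathrm{tr}\,\nabla\Psi_s(y)=\frac{\mathbb E\langle G,\Lambda(z_\lambda+\lambda y+\lambda\sqrt{1-s}\,G)\rangle}{\sqrt{1-s}}\le\frac{2\tau}{\sqrt{1-s}}\le4\tau.$$

The same identity, together with $\mathbb E[W_1-W_s\mid W_1]=(1-s)W_1$, gives

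$$\mathbb E\,\mathrm{tr}\,\nabla\Psi_s(W_s)=\frac{\mathbb E\langle W_1-W_s,U\rangle}{1-s}=\mathbb E\langle W_1,U\rangle\ge\tau.$$

Condition on $(V_\ell,W_{s_{\ell-1}})$ and integrate by parts in $\Delta_\ell\sim N(0,hI)$:

$$\begin{aligned}\frac1h\,\mathbb E\langle\chi_\ell,\Delta_\ell\rangle&=\mathbb E\,\mathrm{tr}\big(\nabla\chi(M_\ell-V_\ell)\,\nabla\Psi_{s_\ell}(W_{s_\ell})\big)\\&\ge\mathbb E\Big[\Big(1-\frac{\|M_\ell-V_\ell\|}\alpha\Big)\,\mathrm{tr}\,\nabla\Psi_{s_\ell}(W_{s_\ell})\Big]\\&\ge\tau-\frac{4\tau}\alpha\,\mathbb E\|M_\ell-V_\ell\|.\end{aligned}\tag{8}$$

*Upper bound.* Let $\mathbf W_\ell=(W_{s_\ell},\dots,W_{s_m})$. Gaussian regression gives

$$\Delta_\ell=\frac h{s_\ell}W_{s_\ell}+\sqrt{\frac{h\,s_{\ell-1}}{s_\ell}}\;Z_\ell,\tag{9}$$

where $Z_\ell$ is a standard Gaussian vector independent of $\mathbf W_\ell$. The pair $(Z_\ell,\mathbf W_\ell)$ and the tuple $\mathbf W_{\ell-1}$ determine each other. By the chain rule,

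$$\iota_\ell:=I(Z_\ell;\,Y,\mathbf W_\ell)=I(Z_\ell;Y\mid\mathbf W_\ell)=I(\mathbf W_{\ell-1};Y)-I(\mathbf W_\ell;Y).$$

Hence $\sum_\ell\iota_\ell\le n$. Since $\chi_\ell$ is a function of $(Y,\mathbf W_\ell)$ with norm at most $\alpha$, Fact 15 gives

$$\mathbb E\langle\chi_\ell,Z_\ell\rangle\le\alpha\sqrt{2\iota_\ell}.$$

Next, $V_\ell+\chi_\ell$ lies on the segment from $V_\ell$ to $M_\ell$. It is thus a point of $\mathcal K$ within distance $\alpha$ of $V_\ell$. Apply Fact 15 with $X=V_\ell$, with the standard Gaussian vector $W_{s_\ell}/\sqrt{s_\ell}$, and with

$$\phi(v,g)=\max\{\langle g,u-v\rangle:\ u\in\mathcal K,\ \|u-v\|\le\alpha\}.$$

This gives

$$\mathbb E\langle\chi_\ell,W_{s_\ell}\rangle\le\sqrt{s_\ell}\,\big(\mathrm{gw}(\mathcal K,\alpha)+\alpha\sqrt{2n}\big).$$

Insert both bounds into (9) and average over $\ell$. Using $s_\ell\ge1/4$, $mh=1/2$ and the Cauchy–Schwarz inequality, we obtain

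$$\begin{aligned}\frac1m\sum_\ell\frac1h\,\mathbb E\langle\chi_\ell,\Delta_\ell\rangle&\le2\,\mathrm{gw}(\mathcal K,\alpha)+2\alpha\sqrt{2n}+\alpha\sqrt{\frac{2n}{mh}}\\&\le2\,\mathrm{gw}(\mathcal K,\alpha)+5\alpha\sqrt n\ \le\ \frac\tau2.\end{aligned}$$

Comparing this with the average of (8) proves the lemma. $\square$

### C.3 Combining the Scales

**Proposition 17.** *Let $\mathcal K\subseteq\mathcal C$ be compact and convex, and let $\rho\ge0$. Suppose that*

$$\mathrm{gw}(\mathcal K,\alpha)\le4(\alpha+\rho)\sqrt{\epsilon T}\qquad\text{for all }\alpha>0.\tag{10}$$

*Then $R^*\ge2^{-30}\big(\Gamma(\mathcal K)/8-128\,LT\rho\big)$.*

*Proof.* If $\mathcal K$ is a single point, then $\Gamma(\mathcal K)=0$ and there is nothing to prove. Otherwise, for each integer $i\ge0$ with $4^i\le T$, define

$$T_i=\frac T{2^i},\qquad n_i=\epsilon T_i,\qquad\lambda_i=\frac{2^iL}{\sqrt{\epsilon T}},\qquad\tau_i=\tau(\lambda_i),\qquad\alpha_i=\frac{\tau_i}{256\sqrt{n_i}},$$

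and give the index $i$ the weight

$$\Gamma_i=4^{-i}T\,\omega(\lambda_i)=2^{-i}T\lambda_0\tau_i.$$

There are at most $T/4^i$ rounds $t\in(T/4^{i+1},T/4^i]$, and each has $L/\sqrt{\epsilon t}\le2\lambda_i$. Lemma 9(a) therefore gives $\Gamma(\mathcal K)\le4\sum_i\Gamma_i$.

*Step 1: Lemma 16 applies at scales carrying much of the weight.* Call $i$ *usable* if $\mathrm{gw}(\mathcal K,\alpha_i)\le\tau_i/8$.

First let $i\le4$. Then $\sqrt{\epsilon T}\le4\sqrt{n_i}$, so (10) gives $\mathrm{gw}(\mathcal K,\alpha_i)\le\tau_i/16+4\rho\sqrt{\epsilon T}$. If $i$ is not usable, then $\tau_i<64\rho\sqrt{\epsilon T}$, and hence $\Gamma_i\le64\cdot2^{-i}LT\rho$.

Now let $i\ge5$, and suppose $\Gamma_i\ge\Gamma_{i-5}/2$. We claim that $i$ is usable. The supposition says that $\tau_{i-5}\le\tau_i/16$. Lemma 9(c) with $\sigma=\lambda_i/32$ gives

$$\mathrm{gw}(\mathcal K,\alpha)\le\frac{\tau_i}{16}+\frac{16H\alpha^2}{\lambda_i}\qquad\text{for all }\alpha>0.\tag{11}$$

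Take $\alpha=D$, and use $\tau_i\le\mathrm{gw}(\mathcal K)$ from Lemma 9(b). This shows that $\tau_i\le18HD^2/\lambda_i$, so

$$\frac{H\tau_i}{\lambda_i}\le\frac{18H^2D^2}{\lambda_i^2}\le\frac{5L^2}{\lambda_i^2}\le5n_i.$$

At $\alpha=\alpha_i$, the last term of (11) is therefore at most $80\cdot2^{-16}\tau_i\le\tau_i/16$. This proves the claim.

The unusable indices thus have total weight at most $128LT\rho+\frac12\sum_i\Gamma_i$. Consequently,

$$\sum_{i\text{ usable}}\Gamma_i\ge\frac{\Gamma(\mathcal K)}8-128\,LT\rho.\tag{12}$$

*Step 2: the adversary.* From now on, $i$ ranges over the usable indices. Let *epoch $i$* consist of the rounds in $(T_i/2,T_i]$. The epochs are disjoint, and epoch $i$ contains $m_i\ge T_i/4$ rounds.

Take independent Brownian motions $W^i$. Build $U_i$ from $W^i$ as in (7), with $\lambda=\lambda_i$ and $m=m_i$. Put $a_i=2^{-15-i/2}$, so that $\sum_ia_i<1$. For a fixed $x_0\in\mathcal K$, let

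$$\theta=\sum_ia_iU_i+\Big(1-\sum_ia_i\Big)x_0\in\mathcal K.$$

The filtration $(\mathcal G_t)$ reveals nothing about $W^i$ before epoch $i$. It reveals $W^i$ up to time $s_\ell$ in the $\ell$-th round of that epoch, and all of $W^i$ after the epoch. Run the adversary of Lemma 14.

*Step 3: the variance term.* The vectors $U_i-\mathbb E[U_i\mid\mathcal G_t]$ are independent and centered, and the $i$-th vanishes for $t>T_i$. By Lemma 10,

$$\frac H2\sum_t\mathbb E\|\theta-\mu_t\|^2\le\sum_iT_ia_i^2\,\frac H2\mathrm{Var}\,U_i\le\sum_iT_ia_i^2\,\omega(\lambda_i)=2^{-30}\sum_i\Gamma_i.\tag{13}$$

*Step 4: the tracking term.* Let $t$ be the $\ell$-th round of epoch $i$. Then $\mu_t=a_iM_\ell+c_i$, where $c_i$ is a function of the other Brownian motions. Let $V_\ell$ be the projection of $(w_t-c_i)/a_i$ onto $\mathcal K$. Since $M_\ell\in\mathcal K$,

$$\|w_t-\mu_t\|\ge a_i\|V_\ell-M_\ell\|.$$

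The output $w_t$ depends on $W^i$ only through its path up to time $s_{\ell-1}$. So the independence condition of Lemma 16 holds.

Let $Y$ consist of the other Brownian motions and the first $\lfloor T_i\rfloor$ outputs. Each $V_\ell$ is a function of $Y$. Given all the Brownian motions, Lemma 13 shows that the law of these outputs has relative entropy at most $n_i$ with respect to the fixed measure $Q_{\lfloor T_i\rfloor}$. Since $W^i$ is independent of the other motions, it follows that $I(W^i;Y)\le n_i$.

Lemma 16 now applies with $\alpha=\alpha_i$. Using $L/\sqrt{n_i}=2^{-i/2}\lambda_i$, we get

$$\frac L2\sum_{t\in\text{epoch }i}\mathbb E\|w_t-\mu_t\|\ge\frac{LT_ia_i\alpha_i}{64}=2^{-14-i/2}\,T_ia_i\,\omega(\lambda_i)=2^{-29}\,\Gamma_i.\tag{14}$$

Substitute (13) and (14) into (6), apply (12), and let $\eta\to0$. $\square$

*Proof of Theorem 6.* If $\mathcal K$ has affine dimension $k\le\epsilon T$, then $\mathrm{gw}(\mathcal K,\alpha)\le\alpha\sqrt k$. So (10) holds with $\rho=0$, and $R^*\ge2^{-33}\Gamma(\mathcal K)$. When $T\ge p/\epsilon$, take $\mathcal K=\mathcal C$ and combine this with Theorems 3 and 4. $\square$

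## D Results in Arbitrary Dimension

The next lemma shows that the convex hull of a net with $e^k$ points has roughly the local widths of a $k$-dimensional set, except at scales near or below that of the net. Its proof iterates Maurey's sampling argument [Pis81].

**Lemma 18.** *Let $A\subseteq\mathcal C$ be an $r$-net of $\mathcal C$ with $|A|\le e^k$, where $k\ge1$. Let $\mathcal K=\mathrm{conv}\,A$. For all $\alpha>0$ and all integers $J\ge0$,*

$$\mathrm{gw}(\mathcal K,\alpha)\le2\sqrt k\,\big(\alpha+(3J+2)r+2^{-J}D\big).$$

*Proof.* Let $q:\mathcal C\to A$ be a nearest-point map. Let $E$ be the set of vectors $\bar a-q(\bar a)$, where $\bar a$ is an average of four points of $A$. Since $\mathcal C$ is convex, these vectors have norm at most $r$. Also $|E|\le e^{4k}$.

Fix $v\in\mathcal K$. Let $E'$ consist of $0$ and the unit vectors $(a-v)/\|a-v\|$ for $a\in A\setminus\{v\}$. Then $|E'|\le e^{2k}$.

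Consider any $u\in\mathcal K$ with $\|u-v\|\le\alpha$. Let $X_0$ be an $A$-valued random variable with mean $u$. Let $X_{j+1}$ be the image under $q$ of the average of four independent copies of $X_j$. Then

$$\mathbb EX_j-\mathbb EX_{j+1}\in\mathrm{conv}\,E,\qquad\sqrt{\mathrm{Var}\,X_{j+1}}\le\tfrac12\sqrt{\mathrm{Var}\,X_j}+r.$$

It follows that $u-\mathbb EX_J\in J\cdot\mathrm{conv}\,E$ and $\sqrt{\mathrm{Var}\,X_J}\le2^{-J}D+2r$. Hence

$$\mathbb E\|X_J-v\|\le\beta:=\alpha+(J+2)r+2^{-J}D.$$

For every vector $g$, we conclude that

$$\langle g,u-v\rangle=\langle g,u-\mathbb EX_J\rangle+\mathbb E\langle g,X_J-v\rangle\le J\max_{e\in E}\langle g,e\rangle+\beta\max_{e\in E'}\langle g,e\rangle.$$

The right side does not depend on $u$. A set of $N$ vectors of norm at most $1$ has Gaussian width at most $\sqrt{2\log N}$. Taking $g=G$ and averaging therefore gives $\mathrm{gw}(\mathcal K,\alpha)\le Jr\sqrt{8k}+2\beta\sqrt k$, which implies the claim. $\square$

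*Proof of Theorem 7.* For the upper bound, run Algorithm 1 on $\mathcal K$. Moving the comparator to its nearest point in $\mathcal K$ costs at most $LT\max_u\mathrm{dist}(u,\mathcal K)$.

For the lower bound, put $n=\epsilon T\ge1$. Choose a set $A$ of $\lceil2e^n\rceil\le e^{3n}$ points of $\mathcal C$ greedily, each as far as possible from the preceding ones. Let $r$ be the covering radius of $A$. The points of $A$ are at pairwise distance at least $r$.

We first use a packing argument, as in [HT10]. In Lemma 14, let $\theta$ be uniform on $A$ and revealed at the start, so that $\mu_t=\theta$. The open balls of radius $r/2$ around the points of $A$ are disjoint. Lemma 13 then gives

$$\Pr[\|w_t-\theta\|<r/2]\le e^n/|A|\le1/2.$$

By (6), $R^*\ge LTr/8$.

Next, apply Theorem 6 to a segment of length $D$ in $\mathcal C$. By parts (a) and (d) of Lemma 9, each of the first $\lfloor1/\epsilon\rfloor$ terms of $\Gamma$ for this segment is at least $LD/(4\pi)$. Hence $R^*=\Omega(LD/\epsilon)$.

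Finally, let $\mathcal K=\mathrm{conv}\,A$ and $J=\lceil\log_2(2n)\rceil$. Lemma 18 with $k=3n$ shows that (10) holds with $\rho=(3J+2)r+D/n$. Proposition 17 and the two bounds just proved give

$$\Gamma^\flat(\mathcal C)\le\Gamma(\mathcal K)+LTr=O\big(R^*+J\,LTr+LD/\epsilon\big)=O(J\,R^*).\qquad\square$$

## E Explicit Rates

*Proof of Corollary 5.* Write $\sigma_t=L/\sqrt{\epsilon t}$. Part 2 follows from Lemma 9(b) and $\sum_t\sigma_t\le2L\sqrt{T/\epsilon}$.

For part 1, note that $\mathrm{gw}(\mathcal C)\le D\sqrt p\le2L\sqrt p/H$. Use the first bound of Lemma 9(b) for $t\le p/\epsilon$, and the second for $t>p/\epsilon$. The two ranges contribute $O(\frac{pL^2}{\epsilon H})$ and $O(\frac{pL^2}{\epsilon H}\log(2+\frac{\epsilon T}p))$, respectively.

For part 3, rescale so that $L=H=1$; this divides $\Gamma$ by $L^2/H$. In Definition 2, drop the constraint on the first $k$ coordinates and the quadratic term on the others. This gives

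$$\omega(\sigma)\le\frac{k\sigma^2}2+\sigma\Big(\sum_{i>k}i^{-2s}\Big)^{1/2}.$$

Choose $k=\lceil\sigma^{-2/(2s+1)}\rceil$ if $\sigma\le1$, and $k=0$ otherwise. In both cases $\omega(\sigma)=O_s(\sigma^{4s/(2s+1)})$. Summing $(\epsilon t)^{-2s/(2s+1)}$ over $t\le T$ proves the bound. $\square$

*Proof of Corollary 8.* If $H=0$, then $\omega_{\mathcal C}(\sigma)=\sigma\,\mathrm{gw}(\mathcal C)$. So part 2 follows from Theorem 6.

For the other parts, let $\mathcal K$ be a $k$-dimensional ball of radius $r$ centered at $0$, and let $G'$ be the projection of $G$ onto its span. In Definition 2, take $x=0$ and $u=\beta G'/\|G'\|$, where $\beta=\min\{r,\sigma\,\mathbb E\|G'\|/H\}$. Since $\mathbb E\|G'\|\ge\sqrt{k/2}$,

$$\omega_{\mathcal K}(\sigma)\ge\tfrac12\sigma\beta\,\mathbb E\|G'\|=\Omega\big(\min\{\sigma r\sqrt k,\ \sigma^2k/H\}\big).\tag{15}$$

For part 1, take $k=p$ and $r=L/(4H)$. By (15), each round $t\ge p/(2\epsilon)$ contributes $\Omega(\frac{pL^2}{\epsilon Ht})$ to $\Gamma$. Sum over these rounds and apply Theorem 6.

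For part 3, rescale so that $L=H=1$. Put $n=\epsilon T$ and $k=\lfloor n^{1/(2s+1)}\rfloor$, so that $1\le k\le\min\{p,n\}$. The ellipsoid contains a $k$-dimensional ball $\mathcal K$ of radius $k^{-s}/4$. Since $k^{s+1/2}\le\sqrt n$, inequality (15) gives $\omega_{\mathcal K}(1/\sqrt n)=\Omega(k/n)$. Hence $\Gamma(\mathcal K)\ge T\,\omega_{\mathcal K}(1/\sqrt n)=\Omega(k/\epsilon)$, and Theorem 6 completes the proof. $\square$
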